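# A Family of Spectral Conjugate Gradient Methods and a Sharp Wolfe Threshold for Its Convergence on Convex Functions in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Gao and Zhang proved that their spectral conjugate gradient method NRMIL satisfies $\liminf\|g_k\|=0$ when the objective is bounded below and has a Lipschitz gradient. This paper removes the Lipschitz condition and studies the iterates themselves, for a family of methods that contains NRMIL and has the same parameter $\mu>1$. Let the objective be continuously differentiable on a Hilbert space and have a minimizer. With their Armijo line search, the whole sequence converges weakly to a stationary point if the objective is quasiconvex. With Wolfe line search, it converges weakly to a minimizer if the objective is convex and the sufficient decrease constant is at least $\frac12+\frac1{2(1+\sqrt\mu)^2}$. In $\ell^2$ this threshold is exact for the family. For convex objectives with a Lipschitz gradient, both cases have a dimension-free $O(1/k)$ rate.

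**Key words:** spectral conjugate gradient method; convex optimization; Armijo line search; Wolfe line search; convergence of iterates

The subject of this paper is the problem
$$\min f(x),\quad x\in H, \tag{1}$$
where $H$ is a real Hilbert space and $f$ is continuously differentiable with gradient $g$. The inner product is written $x^{\mathrm T}y$, and $f_k=f(x_k)$, $g_k=g(x_k)$. When $H=\mathbf R^n$, weak convergence is ordinary convergence.

A spectral conjugate gradient method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge1). \tag{2}$$
Throughout,
$$\theta_k=1+\beta_k\frac{g_k^{\mathrm T}d_{k-1}}{\|g_k\|^2}, \tag{3}$$
a choice that Zhang et al. [1] used with the Fletcher–Reeves parameter. Rivaie et al. [2] and Dai and Wen [3] introduced, respectively,
$$\beta_k^{\mathrm{RMIL}}=\frac{g_k^{\mathrm T}(g_k-g_{k-1})}{\|d_{k-1}\|^2},\qquad \beta_k^{\mathrm{DPRP}}=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}|g_k^{\mathrm T}g_{k-1}|}{\mu|g_k^{\mathrm T}d_{k-1}|+\|g_{k-1}\|^2}. \tag{4}$$
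Huang et al. [4] combined (2) and (3) with
$$\beta_k^{\mathrm{NRMIL}}=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}|g_k^{\mathrm T}g_{k-1}|}{\mu|g_k^{\mathrm T}d_{k-1}|+\|d_{k-1}\|^2},\qquad\mu>1. \tag{5}$$
Their main theorem gives $\liminf\|g_k\|=0$ in $\mathbf R^n$, under Armijo or Wolfe line search, if $f$ is bounded below and $g$ is Lipschitz continuous. They left open the influence of $\mu$ and of the initial point.

Stronger guarantees have since been obtained for other conjugate gradient methods, again with Lipschitz gradients. Chan-Renous-Legoubin and Royer [5] and Mohammad et al. [6] obtained complexity bounds by means of restarts. Karimi and Vavasis [7] reached the accelerated convex rate by switching to accelerated gradient steps. Das Gupta et al. [8] analysed classical methods with exact line search on strongly convex functions.

Convergence of the iterates on a general convex function is a separate question. For steepest descent with Armijo-type steps it was proved by Burachik et al. [9], and by Kiwiel and Murty [10] for quasiconvex functions. Bolte and Pauwels [11] showed that it can fail under exact line search, and that a smooth convex function need not satisfy the Kurdyka–Łojasiewicz inequality. For Nesterov's method it was proved recently by Jang and Ryu [12] and Boţ et al. [13]. To my knowledge, the literature contains no dimension-free result of this kind for an unrestarted nonlinear conjugate gradient method.

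This paper gives such results for the two families
$$0\le\beta_k\le\frac{\|g_k\|^2}{\mu|g_k^{\mathrm T}d_{k-1}|+\|d_{k-1}\|^2},\qquad\mu>1, \tag{6}$$
$$0\le\beta_k\le\frac{\|g_k\|^2}{\mu|g_k^{\mathrm T}d_{k-1}|+\|g_{k-1}\|^2},\qquad\mu>0. \tag{7}$$
The first contains $\beta_k^{\mathrm{NRMIL}}$. The second contains the first, and also $\beta_k^{\mathrm{DPRP}}$.

Theorem 2 strengthens the conclusion of [4] for family (6) without the Lipschitz condition. Theorem 3 proves weak convergence of the iterates when a minimizer exists, in two cases. One is family (6) with Armijo line search on quasiconvex functions. The other is family (7) on convex functions, when the sufficient decrease constant is at least
$$\sigma_*=\frac12+\frac1{2(1+\sqrt\mu)^2}. \tag{8}$$
Theorem 4 shows that, for Wolfe line search in $\ell^2$, the constant (8) cannot be lowered even for family (6).

## 1 The method and its descent property

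The algorithm is that of [4], with a wider choice of $\beta_k$.

Step 0: Fix $0<\sigma_1<\sigma_2<1$, $0<\delta_1<\delta_2<1$, $\rho\in(0,1)$, $\mu$ and $x_0\in H$. Set $k=0$.

Step 1: Stop if $g_k=0$. Otherwise form $d_k$ from (2) and (3), with $\beta_k$ satisfying (6) or (7).

Step 2: Find $\alpha_k>0$ by one of the following rules, using the same rule for all $k$.

1) Armijo line search: $\alpha_k$ is the largest of $1,\rho,\rho^2,\dots$ with
$$f(x_k+\alpha_kd_k)\le f_k+\delta_1\alpha_kg_k^{\mathrm T}d_k-\delta_2\alpha_k^2\|d_k\|^2. \tag{9}$$

2) Wolfe line search: $\alpha_k$ is any positive number with
$$f(x_k+\alpha_kd_k)\le f_k+\sigma_1\alpha_kg_k^{\mathrm T}d_k,\qquad g(x_k+\alpha_kd_k)^{\mathrm T}d_k\ge\sigma_2g_k^{\mathrm T}d_k. \tag{10}$$

Step 3: Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

A finite run ends at a stationary point, so assume that $g_k\ne0$ for all $k$. Define
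$$v_k=\frac{d_k}{\|g_k\|^2},\qquad \tau_k=\alpha_k\|g_k\|^2,\qquad \ell_k=\|x_{k+1}-x_k\|,\qquad c_k=\frac{\|g_k\|}{\|d_k\|},$$
$$t_k=\beta_k\frac{\|g_{k-1}\|^2}{\|g_k\|^2},\qquad a_k=-g_k^{\mathrm T}v_{k-1},$$
with $t_0=0$, $v_{-1}=0$ and $\theta_0=1$. Then (2) and (3) become
$$x_{k+1}=x_k+\tau_kv_k,\qquad v_k=t_kv_{k-1}-\theta_k\frac{g_k}{\|g_k\|^2},\qquad\theta_k=1-t_ka_k. \tag{11}$$
The descent identity in the next theorem is known [1, 4].

**Theorem 1** For all $k\ge0$, we have $g_k^{\mathrm T}d_k=-\|g_k\|^2$, $c_k\le1$, and
$$\|v_k\|^2=t_k^2\|v_{k-1}\|^2+\frac{1-t_k^2a_k^2}{\|g_k\|^2}. \tag{12}$$
Moreover, (6) implies (7), and for $k\ge1$ these two conditions are respectively equivalent to
$$0\le t_k\le\frac1{\mu|a_k|+c_{k-1}^{-2}}\qquad\text{and}\qquad0\le t_k\le\frac1{\mu|a_k|+1}. \tag{13}$$

**Proof** By (11), $g_k^{\mathrm T}v_k=-t_ka_k-\theta_k=-1$. This is the descent identity. It gives $\|g_k\|\le\|d_k\|$, so (6) implies (7). Squaring the formula for $v_k$ gives (12), because $\theta_k^2+2\theta_kt_ka_k=1-t_k^2a_k^2$. Finally, (13) follows from $|g_k^{\mathrm T}d_{k-1}|=|a_k|\|g_{k-1}\|^2$. ∎

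## 2 The global convergence of the method

**Assumption 1** $f$ is bounded below on $\Omega=\{x\in H:f(x)\le f_0\}$.

**Assumption 2** For some $L>0$, $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

Assumption 1 is in force throughout this section. Assumption 2 is used only where it is named.

Let $\sigma=\delta_1$ for Armijo line search and $\sigma=\sigma_1$ for Wolfe line search. Then
$$f_k-f_{k+1}\ge\sigma\tau_k. \tag{14}$$
Hence $f_k$ decreases to a finite limit $f_\infty$, and $\sum\tau_k<\infty$.

**Lemma 1** Let (7) hold, and suppose that $\mu>1$ or that $f$ is convex. Then $\theta_k\ge0$ and
$$\|v_k\|^2-t_k\|v_{k-1}\|^2\le\frac{2\sigma_*\theta_k}{\|g_k\|^2}. \tag{15}$$

**Proof** The case $k=0$ is immediate. For $k\ge1$ write $t=t_k\in[0,1]$ and $a=a_k$. If $\mu>1$, then $t|a|<1$ by (13). If $f$ is convex, then $(g_k-g_{k-1})^{\mathrm T}v_{k-1}\ge0$, so $a\le1$. In both cases $\theta_k\ge0$.

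Since $\|g_k\|^2\|v_{k-1}\|^2\ge a^2$, equality (12) gives
$$\|g_k\|^2\big(\|v_k\|^2-t\|v_{k-1}\|^2\big)\le-t(1-t)a^2+1-t^2a^2=\theta_k+ta(1-a).$$
This proves (15) unless $t>0$ and $0<a<1$. In that case (13) and the Cauchy–Schwarz inequality give
$$\frac{\theta_k}{ta(1-a)}=\frac{1/t-a}{a(1-a)}\ge\frac1a+\frac\mu{1-a}\ge(1+\sqrt\mu)^2,$$
and (15) follows again. ∎

**Lemma 2** There are points $y_k\in\Omega$ with $\|y_k-x_k\|\le\ell_k/\rho$ and
$$\|g(y_k)-g_k\|+2\|y_k-x_k\|\ge\frac\kappa{\|v_k\|}, \tag{16}$$
where $\kappa=1-\delta_1$ for (9) and $\kappa=1-\sigma_2$ for (10). Under Assumption 2,
$$\tau_k\|v_k\|^2\ge\nu, \tag{17}$$
where $\nu=\rho(1-\delta_1)/(L+2)$ for (9) and $\nu=(1-\sigma_2)/L$ for (10).

**Proof** Note that $\tau_k\|v_k\|^2=\ell_k\|v_k\|$. Under (10) we have $(g_{k+1}-g_k)^{\mathrm T}v_k\ge1-\sigma_2$, which gives both claims with $y_k=x_{k+1}$.

Under (9) with $\alpha_k=1$, take $y_k=x_{k+1}$ and use $\|d_k\|\ge1/\|v_k\|$. If $\alpha_k<1$, put
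$$\varphi(s)=f(x_k+sd_k)-f_k+\delta_1s\|g_k\|^2+\delta_2s^2\|d_k\|^2.$$
Then $\varphi(0)=0$, $\varphi'(0)<0$ and $\varphi(\alpha_k/\rho)>0$. So $\varphi'$ has a first zero $s\in(0,\alpha_k/\rho)$, and $\varphi(s)<0$. The point $y_k=x_k+sd_k$ therefore lies in $\Omega$, and
$$(g(y_k)-g_k)^{\mathrm T}d_k+2\delta_2s\|d_k\|^2=(1-\delta_1)\|g_k\|^2.$$
Dividing by $\|d_k\|$ gives (16). Under Assumption 2 the left side of (16) is at most $(L+2)\ell_k/\rho$, which gives (17). ∎

**Lemma 3** Under the hypotheses of Lemma 1, if $x_k\to\bar x$ in norm, then $g(\bar x)=0$.

**Proof** Here $y_k\to\bar x$, so (16) gives $\|v_k\|\to\infty$. Suppose that $g(\bar x)\ne0$. Choose $m$ such that $g_j^{\mathrm T}g_k\ge\frac12\|g_j\|\|g_k\|$ for all $j,k\ge m$. By (11), for $k>m$,
$$v_k=\pi v_m-\sum_{j=m+1}^k\zeta_jg_j$$
with coefficients $\pi\in[0,1]$ and $\zeta_j\ge0$ depending on $k$. The inner product with $g_k$ gives $\sum\zeta_j\|g_j\|\le2\|v_m\|+2/\|g_k\|$. Hence $\|v_k\|\le3\|v_m\|+2/\|g_k\|$, which is bounded. This is a contradiction. ∎

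The next lemma treats the following two cases.

- **Case A:** $f$ is quasiconvex, (6) holds, and the line search is (9). Put $q=\max\{1/\mu,1/\sqrt3\}$ and $K=2/(\delta_1(1-\sqrt q))$.
- **Case B:** $f$ is convex, (7) holds, and either line search is used with $\sigma\ge\sigma_*$. Put $K=0$.

Fix a horizon $N\in\{1,2,\dots\}\cup\{\infty\}$. For $0\le k<N$ define
$$U_k=\sum_{k\le j<N}\tau_j,\qquad T_k=\sum_{k\le j<N}\tau_j\prod_{i=k+1}^jt_i,\qquad w_k=x_k+T_kv_k,\qquad\lambda_k=\frac{\theta_kT_k}{\|g_k\|^2}.$$
Put $w_{-1}=x_0$, and $T_N=0$ if $N$ is finite. By (11), (13) and (14),
$$T_k=\tau_k+t_{k+1}T_{k+1},\qquad\tau_k\le T_k\le U_k\le\frac{f_k-f_N}\sigma, \tag{18}$$
$$w_{k-1}=x_k+t_kT_kv_{k-1},\qquad w_k=w_{k-1}-\lambda_kg_k. \tag{19}$$
Thus $w_k$ moves along negative gradients only. Shifted sequences of this kind are used for the heavy ball method [14]. Here the shift is defined through the future steps.

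**Lemma 4** In Cases A and B there are numbers $h_k\ge0$ $(-1\le k<N)$, independent of $z$, with $h_{-1}\le K(f_0-f_N)$, such that
$$E_k(z)=\|w_k-z\|^2+h_k$$
is nonincreasing in $k$ whenever $f(z)\le f_N$. If $f$ is convex, then
$$E_k(z)\le E_{k-1}(z)-2\lambda_k(f_N-f(z)). \tag{20}$$

**Proof** By Lemma 1, $\lambda_k\ge0$. Expanding both squares about $x_k$ and using (19) gives
$$\|w_k-z\|^2-\|w_{k-1}-z\|^2=-2\lambda_kg_k^{\mathrm T}(x_k-z)+r_k, \tag{21}$$
where $r_k=T_k^2(\|v_k\|^2-t_k^2\|v_{k-1}\|^2)$.

Firstly, consider Case B. Put $h_{-1}=0$ and $h_k=T_k(U_k-T_k)\|v_k\|^2$. For $k\ge1$ we have $T_{k-1}\ge t_kT_k$ and $U_{k-1}-T_{k-1}=U_k-t_kT_k\ge0$. Therefore
$$h_{k-1}\ge t_kT_k(U_k-t_kT_k)\|v_{k-1}\|^2,$$
and this also holds for $k=0$. By (15), (18) and $\sigma\ge\sigma_*$,
$$r_k+h_k-h_{k-1}\le T_kU_k\big(\|v_k\|^2-t_k\|v_{k-1}\|^2\big)\le2\sigma_*\lambda_kU_k\le2\lambda_k(f_k-f_N).$$
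Combining this with (21) and $g_k^{\mathrm T}(x_k-z)\ge f_k-f(z)$ proves (20).

Secondly, consider Case A. Here $t_k|a_k|\le1/\mu$, so $r_k\ge0$ by (12). We claim that
$$\sum_{k<N}r_k\le K(f_0-f_N). \tag{22}$$
Each $r_k$ is nondecreasing in $N$, so by monotone convergence it suffices to treat finite $N$. Summation by parts and (18) give
$$\sum_{k<N}r_k=\sum_{j<N}\|v_j\|^2(T_j^2-t_{j+1}^2T_{j+1}^2)=\sum_{j<N}\ell_j^2+2\sum_{j<k<N}M_{jk},$$
where $M_{jk}=\tau_j\tau_k\|v_j\|^2\prod_{i=j+1}^kt_i$.

We estimate $M_{jk}$ in two ways. Let $b_i=t_i\|v_{i-1}\|/\|v_i\|$. By (12),
$$b_i^2=1-(1-t_i^2a_i^2)c_i^2\le1-(1-q^2)c_i^2\le1.$$
Also $t_{i+1}\le c_i^2$ by (13), and $\tau_j\|v_j\|^2c_j^2=\alpha_j\le1$. Hence
$$M_{jk}=\ell_j\ell_k\prod_{i=j+1}^kb_i\qquad\text{and}\qquad M_{jk}\le\tau_k\prod_{i=j+1}^{k-1}c_i^2.$$
Since $1-q^2\le2/3$, the function $s^2(1-(1-q^2)s)$ increases on $[0,1]$. Taking $s=c_i^2$ gives $c_i^2b_i\le q$. Multiplying the two estimates now yields $M_{jk}^2\le q^{k-j-1}\tau_k\ell_j\ell_k$, and so
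$$M_{jk}\le\tfrac14q^{(k-j-1)/2}\,(2\tau_k+\ell_j^2+\ell_k^2).$$
Consequently $\sum r_k\le\frac2{1-\sqrt q}\sum(\tau_k+\ell_k^2)$. By (9) and $\delta_1<\delta_2$, the last sum is at most $(f_0-f_N)/\delta_1$. This proves (22).

Put $h_k=\sum_{k<j<N}r_j$. Then (21) reads $E_k(z)-E_{k-1}(z)=-2\lambda_kg_k^{\mathrm T}(x_k-z)$. Quasiconvexity gives $g_k^{\mathrm T}(x_k-z)\ge0$ when $f(z)\le f_k$, and convexity gives (20). ∎

The first theorem of this section needs no convexity.

**Theorem 2** Let Assumption 1 and (6) hold, and let either line search be used. Then
$$\liminf_{k\to\infty}\,(1+\|x_k\|)\|g_k\|=0.$$
If Assumption 2 also holds, then $\min_{k<N}\|g_k\|^2\le2(f_0-f_\infty)/(\sigma\nu N)$ for all $N\ge1$, and for Armijo line search $\sum\|g_k\|^2<\infty$.

**Proof** From (12) and $t_k\le c_{k-1}^2$ we get an inequality already present in [4]:
$$\|v_k\|^2\le\frac1{\|d_{k-1}\|^2}+\frac1{\|g_k\|^2}\le\frac1{\|g_{k-1}\|^2}+\frac1{\|g_k\|^2}\qquad(k\ge1). \tag{23}$$
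Also $\|v_0\|=1/\|g_0\|$.

Suppose that $(1+\|x_k\|)\|g_k\|\ge c>0$ for all $k$, and let $R_k=1+\|x_0\|+\sum_{j<k}\ell_j$. Then $\|v_k\|\le\sqrt2R_k/c$, so $R_{k+1}\le(1+\sqrt2\tau_k/c)R_k$. Since $\sum\tau_k<\infty$, the sequence $R_k$ is bounded, and $x_k$ converges in norm. Lemma 3 gives $g_k\to0$, a contradiction.

Under Assumption 2, (14) and (17) give $\sum\|v_k\|^{-2}\le(f_0-f_\infty)/(\sigma\nu)$. With (23) this proves the bound on the minimum. For Armijo line search, $\|g_k\|\le\|g_{k-1}\|+L\ell_{k-1}\le(1+L)\|d_{k-1}\|$. Then (23) gives $\|g_k\|^2\le(1+(1+L)^2)\|v_k\|^{-2}$, which is summable. ∎

**Theorem 3** Let Assumption 1 hold, in Case A or Case B.

1) Either $x_k$ converges weakly to a stationary point, or $f$ has no minimizer, $\|x_k\|\to\infty$ and $f_k\to\inf f$.

2) For every minimizer $x^*$, with $f^*=f(x^*)$, and every $N\ge1$,
$$\|x_N-x^*\|^2\le\|x_0-x^*\|^2+K(f_0-f^*). \tag{24}$$

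3) If in addition $f$ is convex and Assumption 2 holds, then
$$f_N-f^*\le\frac{\sigma_*\big(\|x_0-x^*\|^2+K(f_0-f^*)\big)}{\nu N}. \tag{25}$$
For Wolfe line search the right side equals $\sigma_*L\|x_0-x^*\|^2/((1-\sigma_2)N)$.

**Proof** 1) Let $S=\{z:f(z)\le f_\infty\}$. Each set $\{f\le f_m\}$ is closed and convex, so all weak cluster points of $x_k$ lie in $S$. If $S$ is empty, then $f_\infty=\inf f$ is not attained and $x_k$ has no bounded subsequence. This is the second alternative.

Let $S$ be nonempty, and take $N=\infty$. By Lemma 4, $w_k$ is bounded and $E_k(z)$ converges for each $z\in S$. As in [12, 13], we subtract two energies. The term $h_k$ cancels, so $w_k^{\mathrm T}(z-z')$ converges for all $z,z'\in S$.

By (11) and (18),
$$x_{k+1}=\Big(1-\frac{\tau_k}{T_k}\Big)x_k+\frac{\tau_k}{T_k}w_k,\qquad0\le1-\frac{\tau_k}{T_k}\le\frac{U_{k+1}}{U_k}. \tag{26}$$
So for $k>m$, the point $x_k$ is a convex combination of $x_m,w_m,\dots,w_{k-1}$. The weight of $x_m$ is at most $U_k/U_m$, which tends to zero as $k\to\infty$. Hence $x_k$ is bounded and $x_k^{\mathrm T}(z-z')$ converges. If $z$ and $z'$ are weak cluster points, this gives $\|z-z'\|^2=0$. Thus $x_k$ converges weakly to some $\bar x\in S$.

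If $f_\infty=\inf f$, then $\bar x$ is a minimizer. Otherwise $S$ contains a closed ball, with centre $z$ and radius $R>0$, and we use the standard argument for Fejér sequences [15]. Lemma 4 at the point $z+Rg_k/\|g_k\|$, together with (19), gives
$$2R\|w_k-w_{k-1}\|\le E_{k-1}(z)-E_k(z).$$
So $w_k$ converges in norm, and by (26) so does $x_k$. Lemma 3 gives $g(\bar x)=0$.

2) For finite $N$ we have $w_{N-1}=x_N$. Thus (24) follows from $E_{N-1}(x^*)\le E_{-1}(x^*)$.

3) Summing (20) gives $2(f_N-f^*)\sum_{k<N}\lambda_k\le E_{-1}(x^*)$. By (15), (18) and (17),
$$2\sigma_*\sum_{k<N}\lambda_k\ge\sum_{k<N}T_k\big(\|v_k\|^2-t_k\|v_{k-1}\|^2\big)=\sum_{k<N}\tau_k\|v_k\|^2\ge\nu N.$$
This proves (25). ∎

## 3 Sharpness of the results

The examples below prescribe triples $(x_k,f_k,g_k)$ and then interpolate them. Write $A_j(x)=f_j+g_j^{\mathrm T}(x-x_j)$.

We use the following theorem of Azagra and Mudarra [16]. Suppose that a family of triples in a Hilbert space satisfies $f_i-A_j(x_i)\ge\|g_i-g_j\|^2/(2M)$ for all $i,j$ and some $M>0$. Then there is a convex function with Lipschitz gradient that has value $f_i$ and gradient $g_i$ at each $x_i$.

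**Lemma 5** Let a family of triples contain $(0,0,0)$. Suppose that, for some $c,C>0$, we have $0\le f_i\le C$, $\|g_i\|\le Cf_i$ and
$$f_i-A_j(x_i)\ge c\max\{f_i,f_j\}\qquad(i\ne j). \tag{27}$$
Then the family is interpolated by a convex function with Lipschitz gradient that is minimized at $0$.

**Proof** We have $\|g_i-g_j\|^2\le4C^3\max\{f_i,f_j\}$, so the theorem of [16] applies. The gradient at $0$ vanishes. ∎

**Theorem 4** Let $H=\ell^2$, $\mu>1$, $0<\sigma_1<\sigma_2<1$ and $\sigma_1<\sigma_*$. There are a convex function with a Lipschitz gradient and a minimizer, and a run satisfying (6) and (10), such that $\|x_k\|\to\infty$. If $\sigma_1<1/2$, the run can be taken with $\beta_k=\beta_k^{\mathrm{NRMIL}}$.

**Proof** Let $e_0,e_1,\dots$ be the standard basis.

Firstly, let $\sigma_1<1/2$. Choose $\Lambda>1$ and $\gamma$ with $\sigma_1<\gamma<1/(1+\Lambda^2)$. For small $\varepsilon>0$ put
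$$x_k=\Lambda^ke_k,\quad s_k=x_{k+1}-x_k,\quad u_k=\frac{s_k}{\|s_k\|},\quad f_k=\gamma\varepsilon^k,\quad g_k=-\frac{\varepsilon^kn_k}{\|s_k\|}.$$
Here $n_0=u_0$. For $k\ge1$, the unit vector $n_k\in\operatorname{span}\{u_{k-1},u_k\}$ is chosen inductively so that $d_k$ is a positive multiple of $u_k$, as follows.

The direction given by (2), (3) and (5) lies in this plane and depends continuously on $n_k$. Its angle with $n_k$ has tangent at most $\beta_k\|d_{k-1}\|/\|g_k\|\le\|g_k\|/\|g_{k-1}\|\le\varepsilon$. The intermediate value theorem therefore gives a suitable $n_k$ within angle $\varepsilon$ of $u_k$.

Uniformly in $k$, we have $-g_k^{\mathrm T}s_k=\varepsilon^k(1+O(\varepsilon))$ and $|g_{k+1}^{\mathrm T}s_k|\le\varepsilon^{k+1}$. So (10) holds for small $\varepsilon$. Furthermore,
$$A_j(x_{j+1})=\varepsilon^j(\gamma-1+O(\varepsilon)),\qquad|A_j(x_i)|\le3\varepsilon^j\quad(i<j),$$
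$$A_j(x_i)=A_j(0)=\varepsilon^j\Big(\gamma-\frac1{1+\Lambda^2}+O(\varepsilon)\Big)\quad(i\ge j+2).$$
After adding the triple $(0,0,0)$, these estimates give (27) for small $\varepsilon$, and Lemma 5 applies.

Secondly, let $1/2\le\sigma_1<\sigma_*$. We build a planar block of steps that ends farther from the minimizer than it starts, and then repeat it in new dimensions.

*The block.* Put $a=1/(1+\sqrt\mu)<1/2$. At $t=1/(1+\mu a)$, the ratio $Q=(1-ta)/(1-ta^2)$ equals $1/(2\sigma_*)$. Fix a slightly smaller $t>0$, and numbers $\gamma,\gamma'$, such that
$$\sigma_1<\gamma<\gamma'<1,\qquad2\gamma'Q<1.$$
Let $u,e$ be an orthonormal basis of $\mathbf R^2$. Given $m\ge1$ and $\omega,\eta>0$, put
$$\hat g_j=-a^ju-\eta e\quad(0\le j\le m),\qquad z=\frac{\gamma'}\eta e.$$
Define $v_j$ and $\hat x_{j+1}$ by (11), with $\hat x_0=0$, $t_0=0$, $t_1=\dots=t_m=t$, $\tau_0=\dots=\tau_{m-1}=\omega$ and $\tau_m=1$. Let $\hat f_j=\gamma\sum_{l=j}^m\tau_l$ for $0\le j\le m+1$. For $j\le m$, let $\hat A_j$ be the affine function of the triple $(\hat x_j,\hat f_j,\hat g_j)$.

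Since $\hat g_j^{\mathrm T}z=-\gamma'$, we have $v_j^{\mathrm T}z=\gamma'Y_j$, where $Y_{-1}=0$ and $Y_j=t_jY_{j-1}+\theta_j/\|\hat g_j\|^2$. Hence
$$\hat A_j(z)=\hat f_j-\gamma'-\hat g_j^{\mathrm T}\hat x_j,\qquad\|\hat x_{m+1}-z\|^2-\|z\|^2=\|\hat x_{m+1}\|^2-2\gamma'\sum_{l=0}^m\tau_lY_l. \tag{28}$$
The right sides extend continuously to $\eta=0$ and $\omega=0$.

At $\eta=0$ we have $v_j=a^{-j}u$, $c_j=1$, and $a_j=a$ for $j\ge1$. Then
$$a^{2j}Y_j=ta^2\cdot a^{2j-2}Y_{j-1}+1-ta,$$
so $Y_j>0$ and $a^{2j}Y_j\to Q$. Fix $m$ with $2\gamma'a^{2m}Y_m<1$. At $\eta=\omega=0$ the right sides of (28) equal $\gamma-\gamma'<0$ and $a^{-2m}-2\gamma'Y_m>0$. Fix $\omega>0$ small enough to preserve these signs.

Still at $\eta=0$, the inequalities $a<\gamma<1$ give
$$\hat f_i-\hat A_j(\hat x_i)=\begin{cases}\sum_{l=j}^{i-1}\tau_l(a^{j-l}-\gamma)>0,&j<i\le m+1,\\[2pt]\sum_{l=i}^{j-1}\tau_l(\gamma-a^{j-l})>0,&i<j\le m.\end{cases}$$
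By continuity, and because $\|z\|\to\infty$ as $\eta\to0$, we can fix $\eta>0$ such that:

- (a) $t<1/(\mu|a_j|+c_{j-1}^{-2})$ and $a_j<\sigma_2$ for $1\le j\le m$;
- (b) $\hat A_j(z)<0$ and $\hat A_j(\hat x_i)<\hat f_i$ for $j\le m$, $i\le m+1$, $i\ne j$;
- (c) $\Lambda:=\|\hat x_{m+1}-z\|/\|z\|>1$, and $0\le\hat x_j^{\mathrm T}z\le\|z\|^2$ for $j\le m+1$.

*Repeating the block.* Put $\xi_j=\hat x_j-z$, $H_i=\operatorname{span}\{e_0,\dots,e_i\}$ and $p_0=\|z\|e_0$. Given $p_i\in H_i$ with $\|p_i\|=\Lambda^i\|z\|$, choose a linear isometry $J_i$ from $\mathbf R^2$ onto $\operatorname{span}\{p_i,e_{i+1}\}$ with $\Lambda^iJ_i\xi_0=p_i$. Set $p_{i+1}=\Lambda^iJ_i\xi_{m+1}$. For $k=i(m+1)+j$ with $0\le j\le m$, define
$$x_k=\Lambda^iJ_i\xi_j,\qquad f_k=\varepsilon^i\hat f_j,\qquad g_k=(\varepsilon/\Lambda)^iJ_i\hat g_j.$$
Take $t_k=0$ if $j=0$, and $t_k=t$ otherwise.

Within a block, the scaling leaves $a_j$ and $c_j$ unchanged and multiplies $\tau_j$ by $\varepsilon^i$. By (a), (13) and $\gamma>\sigma_1$, condition (6) holds, and so does (10) for $j<m$. For $j=m$ we have $\tau_k=\varepsilon^i$, $f_k-f_{k+1}=\varepsilon^i(\gamma-\varepsilon\hat f_0)$ and $g_{k+1}^{\mathrm T}v_k=O(\varepsilon)$. So (10) holds there too when $\varepsilon$ is small.

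*Interpolation.* It remains to check (27) after adding $(0,0,0)$. The orthogonal projection of $\Lambda^iJ_i\xi_j$ onto $H_i$ is $(1-\hat x_j^{\mathrm T}z/\|z\|^2)p_i$, which lies in the segment $[0,p_i]$ by (c). By induction, the projection onto $H_{i+1}$ of every iterate after block $i$ lies in $[0,p_{i+1}]$.

The gradients of block $i$ belong to $H_{i+1}$. By (b), the affine functions of that block are at most $-c'\varepsilon^i$ at $0$ and at $p_{i+1}$, for a fixed $c'>0$. The same bound therefore holds at all iterates of later blocks.

At an iterate of an earlier block $i'<i$, these affine functions are $O(\varepsilon^i)$ uniformly, while the prescribed value is at least $\gamma\varepsilon^{i'}$. Pairs within one block are covered by (b). For the zero affine function, (27) holds with any $c\le1$.

Thus (27) holds for small $\varepsilon$, and Lemma 5 applies. By (b) no $\xi_j$ vanishes, so $\|x_k\|\to\infty$. ∎

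Restricting these functions to $\operatorname{span}\{e_0,\dots,e_{n-1}\}$ gives runs in $\mathbf R^n$ along which the distance to the minimizer $0$ grows by the factor $\Lambda^{n-1}$. So below the threshold, no bound of the form (24) holds for family (6) with constants independent of $n$.

The last example shows that, for Wolfe line search, the $\liminf$ in the theorem of [4] cannot be replaced by a limit.

**Example** In $\mathbf R^2$, let $\varepsilon_j=\varepsilon^{j+1}$ with $0<\varepsilon<1$, and put $g_{2j}=(-\varepsilon_j,0)$ and $g_{2j+1}=(0,-1)$. The NRMIL directions are $d_{2j}=(\varepsilon_j,P_j)$ and $d_{2j+1}=(D_j,1)$, where $P_0=0$ and
$$D_j=\frac{\varepsilon_j}{\mu P_j+\varepsilon_j^2+P_j^2},\qquad P_{j+1}=\frac{\varepsilon_{j+1}^2}{\mu\varepsilon_{j+1}D_j+D_j^2+1}.$$
Thus $0\le P_j\le\varepsilon_j^2$, which gives $1/(\mu+2)\le\varepsilon_jD_j\le1$, and then $P_j\le(\mu+2)^2\varepsilon^2\varepsilon_j^2$. The second condition in (10) follows for small $\varepsilon$.

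Take steps of length one. Then $\tau_{2j}\le\varepsilon_j$ and $\tau_{2j+1}\le(\mu+2)\varepsilon_j$. So $f_k=\sum_{i\ge k}\tau_i$ is finite, and it satisfies the first condition in (10).

All directions lie in the nonnegative quadrant, so the iterates are at least one unit apart. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $1/3$. Then
$$f(x)=\sum_k\chi(x-x_k)A_k(x)$$
interpolates the data and satisfies Assumptions 1 and 2, but $\|g_{2j+1}\|=1$ for all $j$.

## 4 Conclusions

The global convergence theorem for NRMIL holds without a Lipschitz gradient. When a minimizer exists, the NRMIL iterates converge weakly on quasiconvex functions under Armijo line search, and on convex functions under Wolfe line search with $\sigma_1\ge\sigma_*$. Neither restarts nor bounded level sets are needed. For convex functions with a Lipschitz gradient, (25) gives a rate in terms of $\mu$ and the initial point.

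By Theorems 3 and 4, all Wolfe runs of family (6) converge weakly on all continuously differentiable convex functions on $\ell^2$ that have a minimizer if and only if $\sigma_1\ge\sigma_*$. For the single formula (5), the interval $1/2\le\sigma_1<\sigma_*$, whose length is less than $1/8$, is not settled here. Theorem 4 makes no claim of divergence in a fixed finite dimension.
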